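# Compressing Outbreak Data Before Costs Are Known: Thresholds at 1/2 and 3/4

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

After simulating outbreaks in a network, how much of the output must we keep in order to place sensors later, once their prices are known? How much memory do we save by accepting a worse placement?

Leskovec et al. store outbreak data in an inverted index and reuse it under several cost models. We study how far any data structure can improve on this, for worst-case data on $n$ nodes and with no limit on computation.

If one summary must serve all costs and budgets, the threshold is $1/2$. Any fixed fraction of the optimum below $1/2$ can be guaranteed with $o(n^2)$ bits, and any fixed fraction strictly between $1/2$ and $1$ takes $\Theta(n^2)$ bits. For a randomized summary, judged by its expected score on costs chosen independently of its coins, the threshold is $3/4$.

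The saving below the thresholds is small. In both models, even a fraction $n^{-o(1)}$ of the optimum requires $n^{2-o(1)}$ bits.

**Keywords:** Sensor placement; Coverage functions; Sketching; Lower bounds.

## 1. INTRODUCTION

Leskovec et al. [13] select blogs to read, or pipe junctions to monitor, in two stages. They first compress a large collection of outbreaks into an inverted index, and then run their algorithm CELF on it. In their water study, the first stage shrinks 152 GB to 16 GB, and they attribute a speedup of at least 1000 to the data fitting in memory. In their blog study, the same cascades are examined under unit costs, under costs proportional to the number of posts, and under mixtures of the two.

The second stage is now well understood: the worst-case ratio of CELF is about 0.42944 [5]. We ask about the first.

If the costs are known in advance, we can simply store a solution. For unit costs, a sketch of nearly linear size can even be built in one pass [6, 16]. The problem changes when the costs arrive after the data have been compressed. Estimating all scores with small error is known to need large sketches [7, 14]. However, a planner needs only a placement, and a user of CELF already accepts the loss of a constant factor. One might hope that this loss pays for a much smaller index.

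Our contributions are as follows. All concern worst-case size in bits, with unrestricted running time.

- We show that $1/2$ is the threshold for subquadratic size when the index must be correct for all costs at once.
- We show that randomization moves the threshold to $3/4$ when the costs do not depend on the index.
- We show that no subpolynomial loss in quality yields a polynomial saving in size. On a family of instances, the plain inverted index is within a factor $O(\log n)$ of the smallest index with any given constant guarantee.
- We obtain the corresponding threshold, a factor of 2, for computing bounds on the optimal score and for sketching coverage functions, under a mild condition on the range of the scores.

## 2. INDEXING OUTBREAKS

### 2.1 Problem statement

Let $V$ be a set of $n$ nodes. Each scenario $i$ in a finite set has a probability $P(i)$, and a sensor at $s$ reduces its penalty by $R_i(\{s\})\ge0$. As in [13], a placement $A\subseteq V$ has score
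$$R(A)=\sum_i P(i)\max_{s\in A}R_i(\{s\}),\qquad R(\emptyset)=0 .$$
This includes detection likelihood, detection time and population affected.

Every such objective is a coverage function. Put $\Gamma(s)=\{(i,z):0<z\le R_i(\{s\})\}$ and $\Gamma(A)=\bigcup_{s\in A}\Gamma(s)$. Then $R(A)=\mu(\Gamma(A))$, where $\mu$ is the product of $P$ and Lebesgue measure.

A *query* consists of positive costs $c(s)$ and a budget $B\ge0$. A placement is *feasible* if $c(A)=\sum_{s\in A}c(s)\le B$, and OPT is the best feasible score.

An *index* consists of an encoder, which maps $R$ to a summary of $b$ bits, and a decoder, which maps the summary and a query to a feasible placement. We consider two guarantees.

- A *universal* index of ratio $\rho$ is deterministic. It scores at least $\rho\,\mathrm{OPT}$ for every $R$ and every query.
- An *oblivious* index of ratio $\rho$ may use random bits, which the encoder and decoder may share. Its expected score is at least $\rho\,\mathrm{OPT}$ for each fixed $R$ and query.

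Let $b_{\rm all}(n,\rho)$ and $b_{\rm each}(n,\rho)$ be the respective smallest sizes. Clearly $b_{\rm each}\le b_{\rm all}$.

### 2.2 Size of the best index

In the first two theorems, $\rho$ is fixed and $n\to\infty$.

**THEOREM 1.** *If $0<\rho<1/2$, then $b_{\rm all}(n,\rho)=o(n^2)$. If $1/2<\rho<1$, then $b_{\rm all}(n,\rho)=\Theta(n^2)$.*

**THEOREM 2.** *If $0<\rho<3/4$, then $b_{\rm each}(n,\rho)=o(n^2)$. If $3/4<\rho<1$, then $b_{\rm each}(n,\rho)=\Theta(n^2)$.*

The familiar ratio $1-1/e$ lies between the two thresholds. The next result limits how much can be saved below them.

**THEOREM 3.** *There is an absolute constant $\lambda_0$ such that, for every integer $\alpha\ge2$ with $\lambda=\ln n/\ln\alpha\ge\lambda_0$,*
$$b_{\rm each}(n,1/\alpha)\ \ge\ n^{\,2-30/\ln\lambda}.$$
*In particular, ratio $n^{-o(1)}$ requires $n^{2-o(1)}$ bits.*

All three lower bounds hold for detection likelihood, with at most $n$ equally likely scenarios and integer costs between 1 and $n$. Some nodes cost more than the budget.

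### 2.3 Bounds on the optimal score

The index of [13] is also used to bound OPT from above. Call $R$ *normalized* if all its nonzero singleton scores lie in $[2^{-n^2},1]$.

**COROLLARY 4.** *Consider deterministic summaries of normalized objectives that give, for every query, a number in $[\mathrm{OPT},\alpha\,\mathrm{OPT}]$. The smallest size is $\Theta(n^2)$ bits for fixed $1<\alpha<2$, and $o(n^2)$ bits for fixed $\alpha>2$. It is at least $n^{2-o(1)}$ whenever $\alpha=n^{o(1)}$. The same holds for summaries that give a number in $[R(A),\alpha R(A)]$ for every $A$.*

Section 3 proves the upper bounds and Section 4 the lower bounds.

## 3. PROPOSED INDEX

The index splits each placement into a few exceptional nodes and a *core*. A small sketch estimates the score of the exceptional nodes. For the core, we recover almost the entire set of scenarios it detects. What remains unknown is the overlap between the two parts, and the two thresholds measure the price of not knowing it.

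Throughout this section, $\varepsilon,\delta\in(0,1/10)$ are constants, $n$ is sufficiently large, and $H$ is the binary entropy function. There are at most $2^{H(\delta)n}$ sets of at most $\delta n$ nodes.

### 3.1 Normalizing the scores

For placement we may assume that $R$ is normalized, at a cost of $O(n\log n)$ bits and a factor $1-\varepsilon$.

Sort the nodes of positive score in decreasing order. Start a new class whenever a score is less than $\varepsilon/n$ times the previous one. Store the classes, and build the index for
$$R'(A)=\sum_{\text{classes }C}\frac{R(A\cap C)}{\max_{s\in C}R(\{s\})}.$$
This is again a coverage function. Its nonzero singleton scores lie in $[(\varepsilon/n)^n,1]$, so it is normalized.

Given a query, find the first class $C$ that contains an affordable node. If there is none, OPT is zero. The later classes together score at most $\varepsilon\,\mathrm{OPT}$, and $R'$ is proportional to $R$ on subsets of $C$. So we price all nodes outside $C$ above the budget and query the index for $R'$.

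### 3.2 Evaluating a limited number of placements

The following is Cohen's estimator [8]. We store its entries as offsets, in the manner of [12].

**LEMMA 5.** *For normalized $R$ and an integer $\ell\ge\log_2n$, there is a random summary of $O_\varepsilon(n\ell)$ bits that defines estimates $\tilde R(A)$. For each fixed $A$, with probability at least $1-2^{-\ell}$,*
$$|\tilde R(A)-R(A)|\le\varepsilon R(A).$$

*Proof.* Mark the nodes of score zero and ignore them. Run $t=\lceil C\ell/\varepsilon^2\rceil$ independent Poisson processes, in each of which points arrive over time with intensity $\mu$. Here $C$ is a large absolute constant.

Let $\tau_r(s)$ be the first arrival time in $\Gamma(s)$ in process $r$. Then $\min_{s\in A}\tau_r(s)$ is exponential with rate $R(A)$. By the Chernoff bound, the sum of these $t$ minima is within a factor $1\pm\varepsilon/4$ of $t/R(A)$, except with probability $2e^{-\varepsilon^2t/48}$.

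Round each $\tau_r(s)$ up to a power of $1+\varepsilon/4$. Let $\tilde R(A)$ be $t$ divided by the sum of the rounded minima, with $\tilde R(\emptyset)=0$. This has the required accuracy.

For each $s$, store $\lfloor\log_{1+\varepsilon/4}(1/R(\{s\}))\rfloor$ in $O_\varepsilon(\log n)$ bits. Store the exponents of the rounded $\tau_r(s)$ as signed unary offsets from this integer. An offset takes $O_\varepsilon(1+|\ln\zeta_r|)$ bits, where $\zeta_r=R(\{s\})\tau_r(s)$ is exponential with rate 1.

Since $\mathbb E\,e^{|\ln\zeta_r|/2}\le\mathbb E(\zeta_r^{1/2}+\zeta_r^{-1/2})<3$,
$$\Pr\Big[\sum_r|\ln\zeta_r|>4t\Big]\le(3/e^2)^t\le2^{-t}.$$
If this event occurs for any node, store nothing. The size is then always $O_\varepsilon(n\ell)$. The failure probability is at most $2e^{-\varepsilon^2t/48}+n2^{-t}\le2^{-\ell}$. ∎

With $\ell=n+1$, some outcome is accurate for all $2^n$ placements. Maximizing $\tilde R$ over feasible placements therefore gives $b_{\rm all}(n,\rho)=O(n^2)$ for every fixed $\rho<1$.

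### 3.3 Describing the core of a placement

**LEMMA 6.** *For normalized $R$, a summary of at most $\delta n^2$ bits can specify the following objects, where $K\le2/\delta$ and $m$ is an integer.*

- *For each level $j=0,\dots,K$: a weight $w_j\ge0$, a family $\mathcal D_j$ of placements (the cores) containing $\emptyset$, and a set $S_j(D)\subseteq[m]$ for each $D\in\mathcal D_j$.*
- *For each $A\subseteq V$: a level $j(A)$ and a core $D(A)\in\mathcal D_{j(A)}$, with $D(A)\subseteq A$ and $|A\setminus D(A)|\le\delta n$.*

*Moreover, there are sets $N_j(F)\subseteq[m]$ for $F\subseteq V$, which are not stored and satisfy $N_j(\emptyset)=\emptyset$, with the following property. For all $A,F\subseteq V$, for $j=j(A)$, and for all $D\in\mathcal D_j$,*
$$\Big|\,R(F\cup D)-R(F)-w_j\,|S_j(D)\setminus N_j(F)|\,\Big|\le\varepsilon R(A),\tag{1}$$
$$w_j\,|N_j(F)|\le R(F)+\varepsilon R(A).\tag{2}$$

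The proof uses the bipartite form of Szemerédi's regularity lemma [17, 18]. A pair of vertex sets is *$\xi$-regular* if passing to subsets of relative size at least $\xi$ changes its edge density by at most $\xi$. The lemma states that for each $\xi>0$ there is an $M$ with the following property. In any bipartite graph whose sides $X,Y$ are large enough, each side can be partitioned into at most $M$ parts so that the irregular pairs of parts cover at most $\xi|X||Y|$ vertex pairs.

*Proof.* **Levels.** Put $\beta=\lceil\delta n/2\rceil$, $K=\lfloor n/\beta\rfloor$ and $U_0=\emptyset$. For $j=1,\dots,K$, let $V_j$ have the least score among the $\beta$-element subsets of $V\setminus U_{j-1}$, and put $U_j=U_{j-1}\cup V_j$. Then $R(V_1)\le\dots\le R(V_K)$.

Let $j(A)$ be the least $j$ with $|A\setminus U_j|<\beta$. If $j=j(A)\ge1$, then $A$ contains $\beta$ nodes outside $U_{j-1}$. Hence
$$R(A)\ge R(V_j)\ge R(U_j)/K.$$
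With $\theta=\varepsilon/(3K)$, it therefore suffices to make the errors in (1) and (2) at most $3\theta R(U_j)$.

At level 0, take $\mathcal D_0=\{\emptyset\}$, $w_0=0$, and all sets empty. Now fix $j\ge1$.

**Sampling.** Put $m=\lceil2n/\theta^2\rceil$ and $w=R(U_j)/m$. Draw $m$ independent points from $\Gamma(U_j)$ in proportion to $\mu$. Let $N_j(F)$ be the set of indices of the points that lie in $\Gamma(F)$. If $R(U_j)=0$, take all $N_j(F)$ empty.

By Hoeffding's inequality and a union bound over at most $4^n+2^n$ sets, we can fix the points so that, for all $F\subseteq V$ and $D\subseteq U_j$,
$$\big|\,w|N_j(D)\setminus N_j(F)|-\mu(\Gamma(D)\setminus\Gamma(F))\,\big|\le\theta R(U_j),$$
$$w|N_j(F)|\le\mu(\Gamma(F)\cap\Gamma(U_j))+\theta R(U_j).$$
Note that $\mu(\Gamma(D)\setminus\Gamma(F))=R(F\cup D)-R(F)$. Store a number $w_j$ with $|w_j-w|\le\theta w$. This takes $O(\log n)$ bits because $R$ is normalized.

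**Compression.** Join each $s\in U_j$ to the elements of $N_j(\{s\})$. Apply the regularity lemma to this graph with a constant $\xi\le\min(\theta,\delta/2)$, chosen below. Call a pair of parts *dense* if it is regular and has density greater than $\xi$.

At most $2\xi nm$ edges lie outside the dense pairs. Store these edges, the set $U_j$, the two partitions, and the list of dense pairs. This takes $H(2\xi)nm+O(n)$ bits. Since $K$ and $m/n$ are bounded independently of $\xi$, we can choose $\xi$ so that all levels together take at most $\delta n^2$ bits.

**Cores.** Let $\mathcal D_j$ consist of the sets $D\subseteq U_j$ that contain either none, or at least a $\xi$ fraction, of each part of $U_j$. For $j(A)=j$, obtain $D(A)$ from $A\cap U_j$ by deleting its nodes in every part where it has less than a $\xi$ fraction. Then $|A\setminus D(A)|\le\beta-1+\xi n\le\delta n$.

Let $S_j(D)$ consist of the neighbors of $D$ along stored edges, together with each part of $[m]$ that forms a dense pair with a part met by $D$. Clearly $N_j(D)\subseteq S_j(D)$.

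Suppose $(X',Y')$ is dense and $D$ meets $X'$. Then fewer than $\xi|Y'|$ elements of $Y'$ have no neighbor in $D$. Otherwise these elements and $D\cap X'$ would form a pair of density zero, contradicting regularity. Thus $|S_j(D)\setminus N_j(D)|\le\xi m$.

Sampling, replacing $N_j(D)$ by $S_j(D)$, and replacing $w$ by $w_j$ each contribute an error of at most $\theta R(U_j)$. This proves (1) and (2). ∎

### 3.4 A universal index

*Proof of Theorem 1 for $\rho<1/2$.* Store the summary of Lemma 6. Also store an outcome of Lemma 5, with $\ell=\lceil H(\delta)n\rceil+1$, that is accurate on all sets of at most $\delta n$ nodes. For a placement $A$ with level $j$ and core $D$, define
$$\hat R(A)=\max\{\tilde R(A\setminus D),\ w_j|S_j(D)|\}.$$
The larger of $R(A\setminus D)$ and $R(D)$ lies between $R(A)/2$ and $R(A)$. So (1) with $F=\emptyset$ gives
$$(1/2-\varepsilon)R(A)\le\hat R(A)\le(1+\varepsilon)R(A).\tag{3}$$

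The decoder returns a feasible maximizer of $\hat R$. Its ratio exceeds $\rho$ once $\varepsilon$ is small enough, including the loss from Section 3.1. The size is $(\delta+O_\varepsilon(H(\delta)))n^2$. Since $\delta$ can be arbitrarily small for this fixed $\varepsilon$, we get $b_{\rm all}(n,\rho)=o(n^2)$. ∎

### 3.5 An oblivious index

To pass $1/2$, we choose the core at random, so that it does well whatever the exceptional nodes detect. The next lemma is a form of the addition-robustness guarantee for coverage functions due to Dütting et al. [9]. We include a short proof for arbitrary families.

**LEMMA 7.** *Every nonempty family $\mathcal S$ of subsets of $[m]$ carries a distribution such that, for all $N\subseteq[m]$ and $S^*\in\mathcal S$, a draw $S$ satisfies*
$$\mathbb E|N\cup S|\ge\tfrac34|N\cup S^*|.$$

*Proof.* Write $q_y=\Pr[y\in S]$, and choose the distribution that maximizes $\sum_y(q_y-q_y^2/2)$. Let $s_y$ and $\nu_y$ be the indicators of $S^*$ and $N$. Moving probability toward $S^*$ cannot increase the objective, so
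$$\sum_y(1-q_y)(s_y-q_y)\le0.$$
Now consider
$$\nu+(1-\nu)q-\tfrac34\max(\nu,s)+(1-q)(s-q).$$
This equals $q^2$ if $\nu=s=0$, equals $\frac14+(1-q)^2$ if $\nu=s=1$, and equals $(q-\frac12)^2$ otherwise. It is therefore nonnegative. Summing over $y$ proves the lemma. ∎

*Proof of Theorem 2 for $\rho<3/4$.* Store the summary of Lemma 6 and a fresh random summary from Lemma 5 with $\ell=\lceil2H(\delta)n\rceil$. The decoder works as follows.

1. For each level $j$ and each feasible $F$ with $|F|\le\delta n$, apply Lemma 7 to the sets $S_j(D)$ of the cores $D\in\mathcal D_j$ with $c(D)\le B-c(F)$.
2. Draw $n$ independent cores $D$ from this distribution, and list each $F\cup D$ as a candidate.
3. Return the candidate with the largest estimate $\tilde R$.

All candidates are feasible. There are at most $(K+1)n2^{H(\delta)n}$ of them, and they are independent of the coins of $\tilde R$. Hence all their estimates are accurate with probability $1-o(1)$. This step is where the query must be independent of the index.

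Let $A^*$ be optimal. Put $j=j(A^*)$, $F=A^*\setminus D(A^*)$, $N=N_j(F)$ and $S^*=S_j(D(A^*))$. The decoder tries this pair $(j,F)$, and $D(A^*)$ is among the cores it can then afford. By (1) and Lemma 7,
$$\begin{aligned}
\mathbb E\,R(F\cup D)&\ge R(F)-w_j|N|+\tfrac34w_j|N\cup S^*|-\varepsilon\,\mathrm{OPT}\\
&=\tfrac34\big(R(F)+w_j|S^*\setminus N|\big)+\tfrac14\big(R(F)-w_j|N|\big)-\varepsilon\,\mathrm{OPT}.
\end{aligned}$$
The first bracket is at least $(1-\varepsilon)\mathrm{OPT}$ by (1). The second is at least $-\varepsilon\,\mathrm{OPT}$ by (2). So the expectation is at least $(\frac34-2\varepsilon)\mathrm{OPT}$.

No candidate scores more than OPT. Each draw therefore scores at least $(\frac34-3\varepsilon)\mathrm{OPT}$ with probability at least $\varepsilon$. With probability $1-o(1)$, the output scores at least
$$\frac{1-\varepsilon}{1+\varepsilon}\Big(\frac34-3\varepsilon\Big)\mathrm{OPT}.$$
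Choose $\varepsilon$ in terms of $\rho$, and let $\delta$ be arbitrarily small as before. ∎

## 4. LIMITS OF COMPRESSION

We now use detection likelihood with equally likely scenarios, and rescale so that the score counts detected scenarios. Thus $\Gamma(s)$ is the set of scenarios that reach $s$. Cascades are part of the input, as in [13], and on the complete graph a cascade can reach any prescribed nonempty set of nodes. Unused nodes detect nothing.

The first two constructions have $m$ scenarios and two kinds of nodes. Each scenario has a *selector*, which detects that scenario only. The other nodes are *hubs*, which detect random sets of scenarios.

### 4.1 Universal indexes above 1/2

*Proof of Theorem 1 for $\rho>1/2$.* Choose a constant $p\in(0,1/10)$ with $(1+2p)/(2-3p)<\rho$. Take $m=\lfloor n/3\rfloor$ and $m$ pairs of hubs. Each hub detects each scenario independently with probability $p$. Suppose a universal index of ratio $\rho$ has $b\le p^4m^2/4$ bits.

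Some summary is shared by a set $\mathcal C$ of instances of probability at least $2^{-b}$. This set lies inside the product of its projections to the $m$ pairs. So for some pair of hubs $h,h'$, the set $\mathcal P$ of values taken by $(\Gamma(h),\Gamma(h'))$ on $\mathcal C$ has probability at least $2^{-b/m}\ge e^{-p^4m/4}$.

Let $Z,Z'$ be independent random sets distributed like $\Gamma(h)$, and let $\Delta$ be the Hamming distance from $(Z,Z')$ to $\mathcal P$. This is a 1-Lipschitz function of $2m$ independent bits. By McDiarmid's inequality [15], it deviates from its mean by at least $x$ in a given direction with probability at most $e^{-x^2/m}$. The lower tail, applied to the event $\Delta=0$, gives $\mathbb E\Delta\le p^2m/2$. The upper tail then gives $\Pr[\Delta>p^2m]=o(1)$.

The same holds for $(Z',Z)$. By the law of large numbers, we can therefore fix $Z,Z'$ such that both ordered pairs are within distance $p^2m$ of $\mathcal P$, and
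$$|Z|\le(p+p^2)m,\qquad|Z\cup Z'|\ge(2p-2p^2)m.$$

Give cost 1 to the selectors of $Z$, cost $m+1$ to $h$ and $h'$, and cost $2m+2$ to all other nodes. Set $B=2m+1$. The decoder returns the same placement on all of $\mathcal C$, and this placement omits $h$ or $h'$.

Suppose it omits $h'$. Take an instance in $\mathcal C$ in which $(\Gamma(h),\Gamma(h'))$ is within distance $p^2m$ of $(Z,Z')$. The answer scores at most $|Z\cup\Gamma(h)|\le(p+2p^2)m$, whereas
$$\mathrm{OPT}\ge|Z\cup\Gamma(h')|\ge(2p-3p^2)m.$$
This contradicts the choice of $p$. If the answer omits $h$, use $(Z',Z)$ instead. Hence $b>p^4m^2/4$, and Section 3.2 gives the matching upper bound. ∎

### 4.2 Oblivious indexes above 3/4

*Proof of Theorem 2 for $\rho>3/4$.* Take $m=2\lfloor n/4\rfloor$ and $m$ hubs, each detecting an independent, uniformly random set of scenarios. In query $h$, hub $h$ and all selectors cost 1, all other nodes cost $m$, and $B=m/2+1$.

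The optimum can buy $h$ and up to $m/2$ selectors outside $\Gamma(h)$. Its mean is therefore at least $m-\mathbb E\big||\Gamma(h)|-m/2\big|\ge m-\sqrt m$. Given an oblivious index of ratio $\rho$, we can thus fix its coins so that the total score over the $m$ queries has mean at least $\rho m(m-\sqrt m)$.

Let $T_h$ be the set of scenarios whose selectors are bought in query $h$. The total score is at most
$$\sum_h\big(|\Gamma(h)|+|T_h|/2\big)+Q,\qquad Q=\sum_h\big(|T_h\setminus\Gamma(h)|-|T_h|/2\big).$$

Each string $\sigma\in\{0,1\}^b$ determines all the sets $T_h$. For these fixed sets, the corresponding variable $Q_\sigma$ is a sum of at most $m^2$ independent variables, each uniform on $\pm1/2$. The maximal inequality for subgaussian variables gives
$$\mathbb EQ\le\mathbb E\max_\sigma Q_\sigma\le(m/2)\sqrt{2b\ln2}\le m\sqrt b.$$
Since $|T_h|\le m/2+1$, we obtain $\rho(m-\sqrt m)\le3m/4+1/2+\sqrt b$. Hence $b=\Omega(n^2)$, and Section 3.2 again gives the upper bound. ∎

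### 4.3 Much weaker guarantees

For Theorem 3 we need many queries, each with many affordable nodes, of which only a hidden few are useful. The geometry below adapts the nearly complete graphs of Alon, Moitra and Sudakov [1]. Our nodes play the role of their matchings.

**LEMMA 8.** *Let $q\ge1$ and $d\ge32q^4$ be integers. Put $Y=\{-q,\dots,q\}^d$, $m=|Y|$ and $\eta=e^{-d/(32q^4)}$. There is a set $U\subseteq Y$ with $|U|\ge m/10^d$, and there are sets $Y_u,Z_u\subseteq Y$ for $u\in U$, such that:*

1. *$|Y_u|\ge(1-\eta)m$ and $|Z_u|\le\eta m$;*
2. *if $y+u=y'+u'$ with $y\in Y_u$, $y'\in Y$ and $u'\in U\setminus\{u\}$, then $y'\in Z_u$.*

*Proof.* The squared norm takes at most $q^2d+1\le2^d$ values on $Y$. So some sphere about the origin contains at least $m/2^d$ points of $Y$.

The number of integer vectors of squared norm below $d$ is at most $e^d\big(\sum_{a\in\mathbb Z}e^{-a^2}\big)^d<5^d$. We can therefore greedily choose at least $m/10^d$ points on this sphere with pairwise squared distances at least $d$. These points form $U$.

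Define
$$Y_u=\{y\in Y:\langle y,u\rangle>-d/4\},\qquad Z_u=\{y\in Y:\langle y,u\rangle\ge d/4\}.$$
For uniform $y$, the product $\langle y,u\rangle$ is a sum of $d$ independent centered terms in $[-q^2,q^2]$. Hoeffding's inequality gives the first claim. For the second, $\|u\|=\|u'\|$ implies
$$\langle y',u\rangle=\langle y,u\rangle+\tfrac12\|u-u'\|^2>-d/4+d/2=d/4.\qquad∎$$

*Proof of Theorem 3.* Put $q=\lfloor\lambda^{1/5}\rfloor$ and $d=\lfloor\ln n/\ln(4q+1)\rfloor$. For large $\lambda_0$,
$$d\ge256q^4\ln\alpha\ge32q^4\ln(64\alpha^2).$$
So Lemma 8 applies with $\eta\le1/(64\alpha^2)$. Let $t=|U|$, $g=8\alpha$ and $k=\lfloor m/(16\alpha)\rfloor$. Since $m\ge3^d\ge64\alpha^2$, we have $k\ge m/(32\alpha)$, and hence $\eta m\le k/(2\alpha)$.

**The instance.** The nodes are the points of $\{-2q,\dots,2q\}^d$, of which there are at most $n$. The scenarios are the points of $Y$.

For each $u\in U$, fix $k$ disjoint groups of $g$ points in $Y_u$. This is possible because $gk\le m/2$. From each group choose one point $y$ uniformly and independently, and let node $y+u$ detect scenario $y$. Let $W_u$ be the set of the $k$ nodes chosen for $u$. Discard the scenarios that no node detects.

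**The queries.** In query $u$, node $y+u$ costs 1 whenever $y$ lies in a group of $u$. All other nodes cost $k+1$, and $B=k$. The placement $W_u$ shows that $\mathrm{OPT}\ge k$.

By Lemma 8, any scenario that an affordable node detects through some $u'\ne u$ lies in $Z_u$. So a feasible answer $A_u$ scores at most $|A_u\cap W_u|+k/(2\alpha)$. Given an oblivious index of ratio $1/\alpha$, we can therefore fix its coins so that
$$\mathbb EQ\ge\frac{tk}{2\alpha},\qquad\text{where }Q=\sum_u|A_u\cap W_u|.$$

**Counting.** Each string $\sigma\in\{0,1\}^b$ determines all the answers. Let $Q_\sigma$ be the sum above for these fixed answers. A group from which the answer takes $a$ nodes contributes 1 with probability $a/g$, independently of the other groups. The numbers $a$ sum to at most $tk$, so
$$\mathbb E\,e^{Q_\sigma}=\prod_{\text{groups}}\big(1+(e-1)a/g\big)\le e^{2tk/g}=e^{tk/(4\alpha)}.$$
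By Jensen's inequality, $\mathbb EQ\le\ln\sum_\sigma\mathbb E\,e^{Q_\sigma}\le b+tk/(4\alpha)$. Therefore
$$b\ \ge\ \frac{tk}{4\alpha}\ \ge\ \frac{m^2}{128\alpha^2\,10^d}.\tag{4}$$

Finally, $n<(4q+1)^{d+1}\le4^dm$ and $128\alpha^2\le2^d$, so $b\ge n^2/320^d$. Since $4q+1\ge\lambda^{1/5}$, we have $d\le5\ln n/\ln\lambda$. The theorem follows from $5\ln320<30$. ∎

The inverted index of these instances has exactly $tk$ entries, of $O(\log n)$ bits each. By (4), any index of ratio $1/\alpha$ for this family needs $1/(4\alpha)$ bits per entry.

### 4.4 Estimating scores

*Proof of Corollary 4.* The two tasks are equivalent. Maximizing an estimate of $R$ over feasible placements estimates OPT. Conversely, $R(A)$ is the optimum when the nodes of $A$ cost 1, all others cost $|A|+1$, and $B=|A|$.

The upper bounds follow by rescaling the estimates of Lemma 5 and of (3). For the lower bounds, maximizing an estimate in $[R(A),\alpha R(A)]$ gives a universal index of ratio $1/\alpha$ for normalized objectives. Before rescaling, every instance in this section has its nonzero singleton scores in $[1/n,1]$, so it is normalized. ∎

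## 5. DISCUSSION AND RELATED WORK

### 5.1 Scope of the results

A polynomial loss in quality does give a polynomial saving. For an integer $\alpha\le n$, split $V$ into $\alpha$ nearly equal blocks, and apply Lemma 5 to all subsets of each block. Return the feasible subset of a block with the best estimate. This gives ratio $1/(2\alpha)$ with $O(n^2/\alpha+n\log n)$ bits. Together with Theorem 3, it shows that size $n^{2-\Omega(1)}$ is possible exactly when the ratio is $n^{-\Omega(1)}$.

Our subquadratic indexes locate the thresholds, but they are not practical. Their decoders take exponential time, and the saving from the regularity lemma appears only for enormous $n$. The lower bounds concern arbitrary cascade data, so data from a particular hydraulic model may compress better.

### 5.2 Related work

**Sketching coverage functions.** Badanidiyuru et al. [4] gave polynomial-size sketches of arbitrary fixed accuracy. Liberty et al. [14] proved lower bounds for itemset frequency sketches, which become coverage sketches after complementing the data. Our selectors follow their idea of using extra columns to isolate rows. Chierichetti et al. [7] recently studied the size of coverage sketches directly.

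We claim no novelty for quadratic bounds on estimation with small error. To our knowledge, the subquadratic sketch above factor 2, the two placement thresholds, and the nearly quadratic placement bound for large factors are new.

**Robust selection.** The constants $1/2$ and $3/4$ also arise in submodular maximization with limited recourse. Lemma 7, and its tightness on singletons together with a random half of the universe, come from that setting [9]. Feldman et al. [10] study one-way communication when the ground set is divided between players. In our problem the encoder sees the whole objective and lacks only the costs. No division of the nodes is given, and Lemma 6 has to supply one for every placement.

**Induced matchings and regularity.** Goel, Kapralov and Khanna [11] used induced matchings to prove space lower bounds for matching. Lemma 8 yields a Matching-Contractor in the sense of Assadi et al. [3], and its geometric idea and parameters are those of [1]. Assadi et al. [2] used the regularity lemma to obtain slightly subquadratic space for matchings. Lemma 6 treats dense and sparse pairs in the same spirit. Its levels turn the additive error of that method into a relative error for arbitrary weights.

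## 6. CONCLUSIONS

We studied how much outbreak data must be kept when sensor costs are unknown at compression time. In the worst case, the threshold for subquadratic size is $1/2$ for universal indexes and $3/4$ for oblivious ones. For every subpolynomial approximation factor, the size remains at least $n^{2-o(1)}$.

Three questions remain open: the size exactly at the two thresholds, the true order of the saving below them, and the best ratio of a subquadratic index that can be decoded in polynomial time.
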